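# Toby: The Optimal Sample Size for Learning a Probing Schedule

Claude

*Autonomous unpublished manuscript*

*"I can't make bricks without clay."*
[Sherlock Holmes in *The Adventure of the Copper Beeches*]

**Abstract.** An observer probes $c$ of the $n$ nodes of a network at each step, looking for items whose novelty decays by a factor $\theta$ per step. Mahmoody, Riondato, and Upfal proposed learning a probing schedule from a sample of past items. They stated a sample size sufficient for near-optimality, provided that their iterative algorithm converges. We show that their iteration can oscillate forever, and that in general no algorithm can succeed with their sample size.

We then determine the correct size. For $\theta\ge 1/2$, the worst-case expected number of items needed to find a $(1+\varepsilon)$-optimal schedule with probability $1-\delta$ is
$$\Theta\!\left(\frac B\varepsilon\Big(K\ln\Big(1+\frac nK\Big)+\ln\frac1\delta\Big)\right),\qquad B=\min\Big\{\frac1{1-\theta},\frac n{c\varepsilon}\Big\},\quad K=\frac{cB}{\varepsilon},$$
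with absolute constants. A polynomial-time algorithm attains this bound without any convergence hypothesis. We also give a multiplicative update, Toby, that finds a $(1+\varepsilon)$-optimal schedule for a known process in $\tilde O(1/\varepsilon)$ iterations, independently of $\theta$.

## 1 Introduction

A service that watches a social network for breaking news can query only a few accounts at a time. A story usually reaches many accounts, one copy is enough, and its value drops while it remains unseen. The service must therefore decide how often to query each account. It does not know how stories are distributed, so it must first collect data, and it needs to know how much.

Mahmoody, Riondato, and Upfal [12] formalized this task as the *Optimal Probing Schedule Problem* and introduced the Wiggins algorithm. Their Theorem 2 says that Wiggins returns an optimal schedule if it converges, and they leave convergence open. Their learning guarantee, Theorem 3, concerns a sample of
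$$\frac{3(r\ln n+\ln 4)}{\varepsilon^2(1-\theta)}\tag{1}$$
time steps. It asserts that, in case of convergence, the learned schedule is within a factor $(1+\varepsilon)/(1-\varepsilon)$ of optimal with probability $1-n^{-r}$.

**Contributions.** We replace this guarantee with one that is unconditional and tight.

* We determine the sample complexity up to absolute constants, simultaneously in $n,c,\theta,\varepsilon$, and $\delta$ (Theorems 2 and 3). This is the main result. With $H=1/(1-\theta)$ and constant $\delta$, there are three regimes:

| Network size | Expected number of items needed |
|---|---|
| $n\le \varepsilon cH$ | $\Theta\big(n^2/(c\varepsilon^2)\big)$ |
| $\varepsilon cH\le n\le cH/\varepsilon$ | $\Theta(nH/\varepsilon)$ |
| $n\ge cH/\varepsilon$ | $\Theta\big(cH^2\varepsilon^{-2}\ln(1+\varepsilon n/(cH))\big)$ |

* We show that (1) is too large in some regimes and too small in others. On a fixed network, the sample size stays bounded as $\theta\to1$, and for fixed $\theta$ it grows like $1/\varepsilon$ rather than $1/\varepsilon^2$. On the other hand, there are instances where (1) is $O(n\ln n)$ and every algorithm needs $\Omega(n^2)$ steps.
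* We answer the convergence question negatively and give a replacement, Toby, with a guaranteed number of iterations (Theorem 1). It is named after the tracking dog in *The Sign of the Four*.

**Paper Organization.** Sect. 2 fixes the model, and Sect. 3 reviews earlier results and the origin of our tools. Sect. 4 contains the algorithms and the lower bound. Sect. 5 lists what remains open.

## 2 Problem Definition

Let $V=[n]$ with $n\ge2$, let $1\le c\le n$ be an integer, and let $\theta\in(0,1)$. A *generating process* consists of a family $\mathcal F$ of nonempty subsets of $V$ and a function $\pi:\mathcal F\to[0,1]$. At each step, each $S\in\mathcal F$ receives a new item with probability $\pi(S)$, independently over sets and steps. The *rate* of the process is $Z=\sum_S\pi(S)>0$.

**Schedules and cost.** A *schedule* is a probability vector $p$ on $V$. Write $p(S)=\sum_{i\in S}p_i$ and
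$$\phi(x)=1-\theta(1-x)^c,\qquad f=1/\phi,\qquad w=-f'=\phi'f^2 .$$
We take as our objective the expression for the long-run novelty of uncaught items given in [12, Lemma 1], which corresponds to $c$ independent draws from $p$ per step:
$$\mathrm{cost}(p)=\sum_{S\in\mathcal F}\pi(S)f(p(S)).$$
Let $\mathrm{opt}$ be its minimum. Since $f\ge1$, we have $\mathrm{opt}\ge Z$. A schedule is *$(1+\varepsilon)$-optimal* if its cost is at most $(1+\varepsilon)\mathrm{opt}$.

**Samples.** As in [12], a *sample of length $\ell$* lists the sets generated in each of $\ell$ steps. It contains $\ell Z$ items in expectation. Let $\hat\pi(S)$ be the fraction of steps in which $S$ occurs, and let $\widehat{\mathrm{cost}}$ be the cost computed with $\hat\pi$.

**The learning problem.** Given $n,c,\theta$, parameters $\varepsilon,\delta\in(0,1)$, and a sample, we must output a schedule that is $(1+\varepsilon)$-optimal with probability at least $1-\delta$. Throughout,
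$$B=\min\Big\{H,\frac n{c\varepsilon}\Big\}\ge 1,\qquad K=\frac{cB}\varepsilon,\qquad \Psi(\varepsilon,\delta)=\frac B\varepsilon\Big(K\ln\Big(1+\frac nK\Big)+\ln\frac1\delta\Big).$$
The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

## 3 Related Work

The closest work is [12]. Other work on *probe scheduling* treats different models. Cohen et al. [5] compute memoryless schedules for subset tests with known weights. Mahmoody, Kornaropoulos, and Upfal [11] consider items that stay at one node and do not decay, and give an adaptive rule that converges to the best memoryless schedule. We know of no earlier lower bound on the sample size for the problem of Sect. 2.

In *convex aggregation* one learns a point of the simplex under a bounded squared loss. Tsybakov [16] found the optimal additive rates, and Lecué [9] showed that empirical minimization attains them. Our Lemma 4 follows their use of Maurey's sampling argument. Our lower bound uses the standard combination of a code with a Fano-type inequality, as in [16]. In our problem the error is multiplicative and the curvature of the loss is far from uniform. The new ingredients are a multiplicative sampling estimate and the construction of the hard processes.

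General bounds for *stochastic convex optimization* do not give $\Psi$. The smooth-loss bounds of Srebro, Sridharan, and Tewari [15] lead to order $c^2H^3\varepsilon^{-2}\ln n$ items, at least a factor $cH$ too many. Mehta's bound for exp-concave losses [13] matches our middle regime up to a logarithm. Puchkin and Zhivotovskiy [14] remove such logarithms under further assumptions on the loss. When $n$ is small we use a Gibbs estimator, analyzed by localization in the spirit of Catoni [3]; we claim no novelty for that technique.

Wiggins is a *multiplicative algorithm* of the kind studied in optimal design [17]. Zhao [18] and Chu and Li [4] prove rates for such algorithms on classes of log-homogeneous objectives, but our cost is not homogeneous. Toby uses gradient truncation and local multiplicative smoothness, as do the solvers for packing problems of Allen-Zhu and Orecchia [1] and of Diakonikolas, Fazel, and Orecchia [6]. It also uses the projection of Herbster and Warmuth [8] and a descent argument in the style of Bauschke, Bolte, and Teboulle [2].

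## 4 The Toby Algorithm

We first treat a known process, then a sampled one, and finally prove that our sample size cannot be reduced.

### 4.1 Computing a Near-Optimal Schedule

**Analysis of the cost function.** Put
$$\Delta(y,x)=f(y)-f(x)-f'(x)(y-x),\qquad \omega=w+1,\qquad L=8+4\ln c .$$

**Lemma 1.** *For $x,y,\lambda\in(0,1]$ the following hold.*

1. *The function $f$ is decreasing and log-convex. Moreover, $f(x)\le\min\{H,1+1/(cx)\}$, $\ xw(x)\le f(x)$, and $f(\lambda x)\le f(x)/\lambda$.*
2. $\displaystyle f\Big(\frac{x+y}2\Big)\le\frac{f(x)+f(y)}2-\frac{(f(x)-f(y))^2}{2(f(x)+f(y))}$.
3. *$2w(x)^2/f(x)\le f''(x)\le 3cf(x)^2/x$, and $\Delta(y,x)\le 3cf(x)f(y)(y-x)^2/x$.*
4. *$xf''(x)\le L\omega(x)$. The function $\omega$ is decreasing, and $\omega(\lambda x)\le\lambda^{-L}\omega(x)$.*

*Proof.* The function $\phi$ is positive, increasing, and concave on $[0,1]$. Hence $x\phi'(x)\le\phi(x)$ and $\phi(\lambda x)\ge\lambda\phi(x)$. Also $\phi(x)\ge1-e^{-cx}\ge cx/(1+cx)$. This gives (1).

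By concavity of $\phi$, the left side of (2) is at most the harmonic mean of $f(x)$ and $f(y)$. That mean equals the right side.

For (3), write $f''=2\phi'^2f^3-\phi''f^2$. The first term equals $2w^2/f$, and $x$ times it is at most $2w\le2cf^2$. The second term is zero if $c=1$. Otherwise $x$ times it equals
$$\sigma=\theta c(c-1)x(1-x)^{c-2}f^2\le cf^2,$$
since $(c-1)x(1-x)^{c-2}$ is a binomial probability. This proves the bounds on $f''$.

On the interval $I$ between $x$ and $y$ we have $|y-z|/z\le|y-x|/x$, so
$$\Delta(y,x)=\int_I|y-z|f''(z)\,dz\le\frac{3c|y-x|}x\int_I\frac{dz}{\phi(z)^2}.$$
Replacing $\phi$ by its chord bounds the last integral by $|y-x|f(x)f(y)$.

For (4), it suffices to show $\sigma\le4w\ln c+8$ when $c\ge2$. If $x\le\min\{1/2,2\ln c/c\}$, then $\sigma=w(c-1)x/(1-x)\le4w\ln c$. Otherwise $cx\ge1$, so $f^2\le(1-1/e)^{-2}<2.6$. In this case $c(c-1)x(1-x)^{c-2}$ is at most $c(c-1)2^{2-c}\le3$ if $x\ge1/2$, and at most $2c^2e^{-cx}\le2$ if $x<1/2$. Thus $\sigma\le8$. Finally, $\omega'=-f''$, so $\omega$ decreases and $x^L\omega(x)$ is nondecreasing. ∎

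For $\gamma\in(0,1/2]$ and the uniform schedule $u$, let
$$P=\{(1-\gamma)q+\gamma u:\ q\text{ a schedule}\}.$$
This is the set of schedules with all entries at least $\gamma/n$. Let $p^\circ$ minimize the cost on $P$. Lemma 1(1) gives
$$\mathrm{cost}(p^\circ)\le\frac{\mathrm{opt}}{1-\gamma},\qquad \mathrm{cost}(u)\le n\cdot\mathrm{opt}.\tag{2}$$
The function $J=\ln\mathrm{cost}$ is convex, because sums of log-convex functions are log-convex.

**Wiggins need not converge.** Let $W_i(p)=\sum_{S\ni i}\pi(S)w(p(S))$. Wiggins starts at $u$ and repeatedly replaces $p$ by the schedule proportional to $(p_iW_i(p))_i$.

Take $n=c=2$, $\theta=9/10$, and $\mathcal F=\{\{1\},\{2\}\}$ with probabilities $2/3$ and $1/3$. One iteration replaces the ratio $p_1/p_2$ by
$$2\Big(\frac{1-\theta p_1^2}{1-\theta p_2^2}\Big)^2 .$$
This is a decreasing function of the ratio that sends $1$ to $2$ and $2$ to $8/9$. The ratio is therefore at most $1$ after every even iteration and at least $2$ after every odd one.

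**The algorithm.** Toby takes shorter steps, truncates large derivatives, and stays inside $P$.

> **Algorithm 1: Toby.** Input: $\mathcal F,\pi,c,\theta,\gamma$.
>
> 1. Set $M=\lceil33L\ln(n/\gamma)\rceil$, $\ \eta=1/(8LM)$, $\ T=\lceil12LM\gamma^{-1}\ln n\rceil$, and $p=u$.
> 2. Repeat $T$ times:
>    * For all $i$, compute $g_i=W_i(p)/\mathrm{cost}(p)$ and $h_i=\min\{g_i,M\}$.
>    * Replace $p$ by $p'$, where $p_i'=\max\{\gamma/n,\ \kappa p_ie^{\eta h_i}\}$ and $\kappa$ makes the entries sum to $1$.
> 3. Return $p$.

The number $\kappa$ can be found by sorting. An iteration thus takes $O(n\log n+\sum_S|S|)$ operations, counting powers and exponentials as single operations.

**Theorem 1.** *Toby performs $O(\gamma^{-1}\ln^2(2c)\ln n\ln(n/\gamma))$ iterations, never increases the cost, and returns $p\in P$ with*
$$\mathrm{cost}(p)\le e^\gamma\,\mathrm{cost}(p^\circ)\le\frac{e^\gamma}{1-\gamma}\,\mathrm{opt}.$$

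The proof rests on an estimate for a single iteration. We write $\mathrm{KL}$ for relative entropy.

**Lemma 2.** *In every iteration, $e^{\eta(h_i-4)}\le p_i'/p_i\le e^{1/(8L)}$ for all $i$. Moreover, for every $q\in P$,*
$$J(p')-J(p)+\langle h,q-p\rangle\le\frac{\mathrm{KL}(q\|p)-\mathrm{KL}(q\|p')}\eta.\tag{3}$$

*Proof.* Since $h\ge0$, we have $\kappa\le1$, which gives the upper bound on $p_i'/p_i$. By Lemma 1(1), $\langle p,g\rangle\le1$, so $\sum_ip_ie^{\eta h_i}\le1+2\eta$. Summing the inequalities $p_i'\le\kappa p_ie^{\eta h_i}+(1-\kappa)\gamma/n$ gives
$$\kappa\ge\frac{1-\gamma}{1-\gamma+2\eta}\ge e^{-4\eta}.$$
This gives the lower bound.

Let $\xi=p'-p$. Fix $S$ and put $x=p(S)$. Every $z$ between $x$ and $p'(S)$ is at least $e^{-1/(8L)}x$, so Lemma 1(4) gives $f''(z)\le2L\omega(x)/x$. By Taylor's theorem and Cauchy–Schwarz,
$$\Delta(p'(S),x)\le L\omega(x)\frac{\xi(S)^2}x\le L\omega(x)\sum_{i\in S}\frac{\xi_i^2}{p_i}.$$
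Sum with weights $\pi(S)$, and use $Z\le\mathrm{cost}(p)$ and $\ln t\le t-1$:
$$J(p')-J(p)\le-\langle g,\xi\rangle+L\sum_i(g_i+1)\frac{\xi_i^2}{p_i}.$$

If $g_i>M$, then $0\le\xi_i/p_i\le1/L$, so the coefficient of $g_i$ on the right is nonpositive. We may therefore replace $g$ by $h$. Since $p_i'\le2p_i$, we have $\mathrm{KL}(p'\|p)\ge\frac14\sum_i\xi_i^2/p_i$. As $L(M+1)\le1/(4\eta)$, it follows that
$$J(p')-J(p)\le-\langle h,p'-p\rangle+\mathrm{KL}(p'\|p)/\eta.\tag{4}$$

Finally, $\ln(p_i'/p_i)=\ln\kappa+\eta h_i+s_i$ with $s_i\ge0$, and $s_i>0$ only if $p_i'=\gamma/n\le q_i$. Hence
$$\mathrm{KL}(q\|p)-\mathrm{KL}(q\|p')-\mathrm{KL}(p'\|p)=\sum_i(q_i-p_i')\ln\frac{p_i'}{p_i}\ge\eta\langle h,q-p'\rangle .$$
Together with (4), this gives (3). ∎

*Proof of Theorem 1.* Let $p^0,\dots,p^T$ be the iterates and let $J_t=J(p^t)$. Taking $q=p$ in (3) shows that $J_t$ is nonincreasing. Call $t<T$ *truncated* if $g_i(p^t)>M$ for some $i$.

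We claim that every truncated $t\ge2M$ satisfies $J_{t-2M}-J_t\ge\ln2$. Suppose not, and fix $i$ with $g_i(p^t)>M$. For $t-2M\le s<t$, Lemma 2 gives $p^t\ge e^{-1/L}p^s$ entrywise. By Lemma 1(4),
$$M\,\mathrm{cost}(p^t)<W_i(p^t)\le e\big(W_i(p^s)+\mathrm{cost}(p^s)\big).$$
Since $\mathrm{cost}(p^s)\le2\,\mathrm{cost}(p^t)$ and $M\ge85$, we get $h_i(p^s)-4\ge M/(2e)-5\ge M/8$. Lemma 2 now yields
$$\ln\frac{p_i^t}{p_i^{t-2M}}\ge2M\eta\cdot\frac M8=\frac M{32L}>\ln\frac n\gamma .$$
This is impossible in $P$, so the claim holds.

By (2), $\sum_{2M\le t<T}(J_{t-2M}-J_t)\le2M\ln n$. The number of truncated indices is thus at most $2M(1+\log_2n)\le6M\ln n$.

Let $d_t$ be the right side of (3) at index $t$, with $q=p^\circ$. These numbers sum to at most $(\ln n)/\eta=8LM\ln n$, and each is at least $-4$ by Lemma 2. If $t$ is not truncated, then $h=-\nabla J(p^t)$, and convexity gives
$$d_t\ge J_{t+1}-J(p^\circ)\ge J_T-J(p^\circ).$$
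There are at least $11LM\gamma^{-1}\ln n$ such indices. Their values $d_t$ sum to at most $(8L+24)M\ln n\le11LM\ln n$. Hence $J_T-J(p^\circ)\le\gamma$. ∎

### 4.2 Approximation through Sampling

Set
$$\gamma=\frac\varepsilon{13},\qquad D=\min\Big\{H,\frac{2n}{c\gamma}\Big\},\qquad\beta=\frac\ell{4D}.$$
Then $B\le D\le26B$. By Lemma 1(1), $f(p(S))\le D$ for all $p\in P$ and $S\in\mathcal F$.

The algorithm Toby-apx has two cases.

1. If $n\ge K$, it runs Toby on $\hat\pi$. It returns $u$ if the sample contains no items.
2. If $n<K$, it draws a point of $P$ whose law is within total variation distance $\delta/2$ of the density proportional to $\exp(-\beta\,\widehat{\mathrm{cost}}(p))$.

For the running time of the second case we use a consequence of the results of Lovász and Vempala [10]. If $\psi$ is a convex $\Lambda$-Lipschitz function on the standard simplex, given by an evaluation oracle, then the density proportional to $e^{-\psi}$ can be sampled within total variation distance $\delta$ in time polynomial in $n$, $\Lambda$, and $\ln(1/\delta)$. In our case $w\le cD^2$ on the relevant range. The partial derivatives of $\beta\,\widehat{\mathrm{cost}}$ on $P$ are therefore bounded in absolute value by $n/\gamma$ times the number of sampled items.

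**Theorem 2.** *There is an absolute constant $C$ with the following property. For every generating process and all $\theta,\varepsilon,\delta\in(0,1)$, if*
$$\ell\cdot\mathrm{opt}\ge C\,\Psi(\varepsilon,\delta),$$
*then Toby-apx returns a $(1+\varepsilon)$-optimal schedule with probability at least $1-\delta$. In particular, $\ell\ge C\Psi(\varepsilon,\delta)/Z$ suffices. The algorithm does not need to know $Z$. Its running time is polynomial in $n$, $1/\varepsilon$, $\ln(1/\delta)$, and the size of the sample.*

The proof uses three lemmas. Write
$$R(p)=\mathrm{cost}(p)-\mathrm{cost}(p^\circ),\qquad\hat R(p)=\widehat{\mathrm{cost}}(p)-\widehat{\mathrm{cost}}(p^\circ).$$

**Lemma 3.** *For each fixed $p\in P$,*
$$\mathbb E e^{-\beta\hat R(p)}\le e^{-\beta R(p)/2},\qquad\mathbb E e^{\beta\hat R(p)}\le e^{3\beta R(p)/2},\qquad\mathbb E e^{\beta\,\widehat{\mathrm{cost}}(p)}\le e^{5\beta\,\mathrm{cost}(p)/4}.$$

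*Proof.* Let $e_S=f(p(S))-f(p^\circ(S))$. The midpoint of $p$ and $p^\circ$ lies in $P$, so its cost is at least $\mathrm{cost}(p^\circ)$. Lemma 1(2) then gives
$$\sum_S\pi(S)e_S^2\le2DR(p).$$
For numbers $|y_S|\le1$, independence gives
$$\mathbb E\exp\Big(\ell\sum_S\hat\pi(S)y_S\Big)=\prod_S\big(1+\pi(S)(e^{y_S}-1)\big)^\ell\le\exp\Big(\ell\sum_S\pi(S)(y_S+y_S^2)\Big).$$
Apply this with $y_S=-e_S/(4D)$, with $y_S=e_S/(4D)$, and with $y_S=f(p(S))/(4D)$. ∎

The next lemma holds for all near-minimizers at once, so it applies to a schedule computed from the sample.

**Lemma 4.** *Let $k=\lceil3cD/\gamma\rceil$ and $A=\ln\binom{n+k}k+\ln(2/\delta)$. Suppose $\beta\cdot\mathrm{opt}\ge A/\gamma$. With probability at least $1-\delta$, every $p\in P$ with $\widehat{\mathrm{cost}}(p)\le e^\gamma\min_P\widehat{\mathrm{cost}}$ satisfies $R(p)\le11\gamma\,\mathrm{cost}(p^\circ)$.*

*Proof.* Let $\mathcal N$ consist of the points $(1-\gamma)q+\gamma u$ of $P$ for which $kq$ has integer entries. Then $|\mathcal N|\le\binom{n+k}k$. By Lemma 3, Markov's inequality, and a union bound, with probability at least $1-\delta$ we have both
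$$R(z)\le2\hat R(z)+2A/\beta\le2\hat R(z)+2\gamma\,\mathrm{cost}(p^\circ)\quad\text{for all }z\in\mathcal N,\tag{5}$$
$$\widehat{\mathrm{cost}}(p^\circ)\le\tfrac54\mathrm{cost}(p^\circ)+A/\beta\le\tfrac32\mathrm{cost}(p^\circ).\tag{6}$$
Fix such a sample, and let $p=(1-\gamma)q+\gamma u$ be as in the statement.

Let $\tilde q$ be the empirical distribution of $k$ independent draws from $q$, and put $\tilde p=(1-\gamma)\tilde q+\gamma u\in\mathcal N$. Expectations below are over these draws. The variable $\tilde p(S)$ has mean $p(S)$ and variance at most $p(S)/k$. By Lemma 1(3),
$$\mathbb Ef(\tilde p(S))\le(1+3cD/k)f(p(S))\le(1+\gamma)f(p(S)).$$
Consequently $\mathbb E\hat R(\tilde p)\le(e^{2\gamma}-1)\widehat{\mathrm{cost}}(p^\circ)\le3\gamma\,\widehat{\mathrm{cost}}(p^\circ)$. Jensen's inequality, (5), and (6) give
$$R(p)\le\mathbb ER(\tilde p)\le(9+2)\gamma\,\mathrm{cost}(p^\circ).\qquad∎$$

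**Lemma 5.** *If $\hat p$ is drawn from the density on $P$ proportional to $e^{-\beta\,\widehat{\mathrm{cost}}}$, then $\mathbb Ee^{\beta R(\hat p)/8}\le e^n$. The expectation is over both the sample and the draw.*

*Proof.* All integrals are over $P$. Put
$$I(t)=\int e^{-t\beta R},\qquad X=\int e^{-\beta\hat R},\qquad Y=\int e^{-\beta\hat R+\beta R/4}.$$
Lemma 3 gives $\mathbb EY\le I(1/4)$. By Cauchy–Schwarz, $I(3/2)^2\le X\int e^{\beta\hat R-3\beta R}$, so Lemma 3 also gives $\mathbb E[1/X]\le1/I(3/2)$.

By convexity, $R(p^\circ+(p-p^\circ)/6)\le R(p)/6$. Integrating over this shrunken copy of $P$ shows that $I(3/2)\ge6^{-n}I(1/4)$.

Given the sample, the mean of $e^{\beta R(\hat p)/4}$ is $Y/X$. Therefore
$$\mathbb Ee^{\beta R(\hat p)/8}\le\mathbb E\sqrt{Y/X}\le\sqrt{\mathbb EY\cdot\mathbb E[1/X]}\le6^{n/2}\le e^n.\qquad∎$$

*Proof of Theorem 2.* We have $(1+11\gamma)/(1-\gamma)\le1+\varepsilon$. By (2), it suffices to show that the output satisfies $R\le11\gamma\,\mathrm{cost}(p^\circ)$.

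Suppose $n\ge K$. The integer $k$ of Lemma 4 satisfies $K\le k\lesssim K$, so
$$\ln\binom{n+k}k\le k\Big(1+\ln\Big(1+\frac nk\Big)\Big)\lesssim K\ln\Big(1+\frac nK\Big).$$
The hypothesis of Lemma 4 therefore holds when $C$ is large. Theorem 1, applied to $\hat\pi$, shows that the lemma covers the output.

Suppose $n<K$. Then $n\lesssim K\ln(1+n/K)$. By Lemma 5 and Markov's inequality, an exact draw satisfies $R\le8(n+\ln(2/\delta))/\beta$ with probability at least $1-\delta/2$. This bound is at most $11\gamma\,\mathrm{opt}$ when $C$ is large. Approximate sampling adds at most $\delta/2$ to the failure probability. ∎

When $n<K$, we also have $\ln\binom{n+k}k\lesssim n\ln(2/\varepsilon)$, because $K\le n/\varepsilon^2$. So the deterministic first case can be used for every $n$, at the price of a factor $O(\ln(2/\varepsilon))$ in the sample size.

### 4.3 A Matching Lower Bound

**Theorem 3.** *There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Let $n\ge4$, $\ 1\le c\le n$, $\ \theta\in[1/2,1)$, $\ \varepsilon\le\varepsilon_0$, $\ \delta\le1/4$, and $Z\in(0,1]$. Suppose that an algorithm, possibly randomized, receives a sample of length $\ell$ and returns a $(1+\varepsilon)$-optimal schedule with probability at least $1-\delta$ for every process of rate $Z$. Then*
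$$\ell\ge c_0\Psi(\varepsilon,\delta)/Z .$$

We need many processes that are hard to distinguish but require different schedules. We obtain them by choosing the schedules first, and then choosing probabilities that make those schedules exactly optimal.

**Lemma 6.** *There is an absolute constant $\rho\in(0,1)$ such that, for $n,c,\theta,Z$ as above and $\varepsilon\le1/2$, there are $m\ge2$ processes of rate $Z$ satisfying the following.*

1. *$\ln m\gtrsim K\ln(1+n/K)$.*
2. *No schedule is $(1+\rho\varepsilon)$-optimal for two of them.*
3. *The relative entropy between the one-step laws of any two of them is $\lesssim\varepsilon Z/B$.*

*Proof.* **Parameters.** Set
$$N=\lfloor n/4\rfloor,\quad G=\min\{N,\lceil cB\rceil\},\quad k=\Big\lfloor\frac{\min\{N,K\}}G\Big\rfloor,\quad d=Gk,\quad b=\lfloor N/d\rfloor,$$
$$s=\max\{2,\lceil c/2\rceil\},\qquad a=\frac1{4cB},\qquad\alpha=\sqrt{\frac\varepsilon{512\,cBd}}.$$
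Since $K\ge2cB\ge\lceil cB\rceil$, we have $k,b\ge1$ and $\frac12\min\{N,K\}\le d\le\min\{N,K\}$. Also $2bd+s\le n$ and $Ga\le1/2$.

We further have $k\alpha\le a/2$, which is equivalent to $\varepsilon cBd\le8G^2$. If $G=\lceil cB\rceil$, this follows from $d\le K$. If $G=N$, it follows from $d\le N$ and $\varepsilon cB\le n\le8N$.

**Sets.** Form $G$ disjoint *groups* of nodes. Each group has $k$ *blocks*, and each block has $b$ *pairs* of nodes. Choose $s$ further *background* nodes, and leave the remaining nodes unused.

A *transversal* is a subset of one group that contains exactly one node from each of its $kb$ pairs. Let $\mathcal F$ consist of the transversals, with weight $\mu(S)=2^{1-kb}$, and the background singletons, with weight $\mu(S)=1$. Then
$$\sum_{S\ni i}\mu(S)=1\quad\text{for every used node }i.\tag{7}$$

**Schedules and processes.** A *word* $v$ selects one node $v_j$ in each of the $d$ blocks. The schedule $p_v$ spreads mass $a-k\alpha$ evenly over each group and adds $\alpha$ to each selected node. It gives mass $x_0=(1-Ga)/s$ to each background node. For a transversal $S$,
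$$p_v(S)=\frac{a-k\alpha}2+\alpha\,|\{j:v_j\in S\}|\in[a/4,a].$$
Define
$$\pi_v(S)=\frac{\lambda\,\mu(S)}{w(p_v(S))},$$
where $\lambda$ makes the rate equal to $Z$. By symmetry, $\lambda$ does not depend on $v$. These are valid probabilities because $Z\le1$.

By (7), every schedule $p$ satisfies $\sum_S\mu(S)p(S)\le1=\sum_S\mu(S)p_v(S)$. Writing $\mathrm{cost}_v$ for the cost under $\pi_v$, we obtain
$$\mathrm{cost}_v(p)-\mathrm{cost}_v(p_v)\ge\sum_S\pi_v(S)\,\Delta(p(S),p_v(S))\ge0.\tag{8}$$
Thus $p_v$ is optimal for $\pi_v$.

**Orders of magnitude.** For $x\in[a/4,a]$ we have $f(x)\le1+16B$, $\ \phi(x)\le1/H+cx\le5/(4B)$, and $3c/8\le\phi'(x)\le c$. With Lemma 1(3), this gives
$$f\asymp B,\qquad w\asymp cB^2,\qquad f''\asymp c^2B^3\qquad\text{on }[a/4,a].\tag{9}$$
For the background nodes, $s\asymp c$, $\ x_0\le1/2$, and $1/4\le cx_0\le2$. Hence $f(x_0)\le5$ and $(1-x_0)^{c-1}\ge4^{-cx_0}\ge1/16$, so $w(x_0)\asymp c$.

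The background therefore has rate $\asymp\lambda$ and contributes $\asymp\lambda$ to $\mathrm{cost}_v(p_v)$. The transversals have total weight $2G\le4cB$. By (9), their contribution to this cost, and hence also their rate, is $\lesssim\lambda$. We conclude that
$$\lambda\asymp Z,\qquad\mathrm{cost}_v(p_v)\asymp Z,\qquad1-\pi_v(S)\gtrsim1\ \text{ for every transversal }S.\tag{10}$$
The last bound holds because $Z\le1$ and the background carries a constant fraction of the rate.

**Choice of words.** Greedily choose a maximal collection of words at pairwise Hamming distance at least $d/4$. Each chosen word excludes at most
$$\sum_{j\le d/4}\binom dj(2b-1)^j\le2^{0.82d}(2b-1)^{d/4}$$
of the $(2b)^d$ words. Treating $b=1$ and $b\ge2$ separately shows that the collection has size $m\ge(2b)^{d/6}>1$.

If $N\le K$, then $d\ge n/16$, while $K\ln(1+n/K)\le n$. If $N>K$, then $d\ge K/2$ and $1+n/K\le1+16b\le(2b)^5$. Claim 1 follows in both cases.

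For distinct chosen words $v,v'$, put
$$Q=\sum_S\mu(S)\big(p_v(S)-p_{v'}(S)\big)^2 .$$
Only transversals contribute to $Q$. For a uniformly random transversal $S$ of a group, the variables $\mathbf 1[v_j\in S]-\mathbf 1[v_j'\in S]$ belonging to its blocks are independent and centered. Each has variance $1/2$ or $1$ if $v_j\ne v_j'$, and is zero otherwise. Hence
$$Q\asymp\alpha^2d\asymp\frac\varepsilon{cB}.\tag{11}$$

**Separation.** Let $x,x'\in[a/4,a]$ have midpoint $z$, and let $y\in[0,1]$. For one of $x,x'$, say $x$, the point $z$ lies between $x$ and $y$. By convexity and (9),
$$\Delta(y,x)\ge\Delta(z,x)\gtrsim c^2B^3(x-x')^2 .$$
Apply this to each transversal in (8). For every schedule $p$, the sum of its excess costs under $\pi_v$ and $\pi_{v'}$ is
$$\gtrsim\frac\lambda{cB^2}\cdot c^2B^3\,Q\asymp\varepsilon Z .$$
Both optima are $\lesssim Z$ by (10). Claim 2 therefore holds for a small absolute $\rho$.

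**Relative entropy.** The background probabilities do not depend on the word. On $[a/4,a]$ we have $|(1/w)'|=f''/w^2\lesssim1/B$. The relative entropy between Bernoulli laws with parameters $t,t'$ is at most $(t-t')^2/(t'(1-t'))$. Summing over the transversals and using (9)–(11), the one-step relative entropy is
$$\lesssim\sum_S\frac{\lambda^2\mu(S)^2\,(p_v(S)-p_{v'}(S))^2/B^2}{\lambda\mu(S)/(cB^2)}=\lambda cQ\asymp\frac{\varepsilon Z}B .$$
This is claim 3. ∎

*Proof of Theorem 3.* Put $\varepsilon_0=\rho/2$. To match the notation of Lemma 6, write the accuracy of the algorithm as $\rho\varepsilon$, with $\varepsilon\le1/2$. Let $\mathbb P_v$ be the law of its output under $\pi_v$. Let $E_v$ be the set of $(1+\rho\varepsilon)$-optimal schedules for $\pi_v$. The sets $E_v$ are disjoint, and $\mathbb P_v(E_v)\ge1-\delta$.

Fix a chosen word $v'$. Some other chosen word $v$ satisfies $\mathbb P_{v'}(E_v)\le\delta/(m-1)$. Apply the data-processing inequality to the event $E_v$. Since $\delta\le1/4$,
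$$\mathrm{KL}(\mathbb P_v\|\mathbb P_{v'})\ge(1-\delta)\ln\frac{(1-\delta)(m-1)}\delta+\delta\ln\delta\ge\frac13\ln\frac{m-1}\delta\ge\frac16\ln\frac m\delta .$$
By independence of the steps, data processing, and claim 3, the left side is $\lesssim\ell\varepsilon Z/B$. Claim 1 now gives $\ell Z\gtrsim\Psi(\varepsilon,\delta)$.

Replacing $\varepsilon$ by $\rho\varepsilon$ multiplies each of $B/\varepsilon$ and $K$ by a factor between $1$ and $\rho^{-2}$. Thus $\Psi(\rho\varepsilon,\delta)\le\rho^{-4}\Psi(\varepsilon,\delta)$, and the theorem follows. ∎

**Corollary 1.** *In the parameter range of Theorem 3, the least sample length that suffices for all processes of rate $Z$ is $\Theta(\Psi(\varepsilon,\delta)/Z)$.*

**Comparison with the bound (1).** Take $c=Z=1$, $\ \theta=1-1/n$, $\ \delta=1/n$, and a small fixed $\varepsilon$. Then (1) is $O(n\ln n)$, whereas Theorem 3 requires $\Omega(n^2)$ steps. So (1) does not suffice even for an exact minimizer of the sample cost, which is the only property of the output that the proof in [12] uses. That proof applies a tail bound for a fixed schedule to a schedule computed from the same sample.

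For fixed $c,\theta,Z$ and $\delta=n^{-r}$, Theorem 2 does establish the logarithmic dependence on $n$ asserted in [12]. It also sharpens $O(r\varepsilon^{-2}\ln n)$ to
$$O\big(\varepsilon^{-2}\ln(1+\varepsilon n)+r\varepsilon^{-1}\ln n\big).$$

## 5 Conclusions

Learning a $(1+\varepsilon)$-optimal probing schedule takes $\Theta(\Psi)$ observed items in the worst case, and this number is achieved in polynomial time. For a known process, Toby replaces the convergence hypothesis of Wiggins with an iteration bound that does not depend on the decay rate.

Our upper bound holds for every $\theta$ and $Z$. The matching lower bound is proved for $\theta\ge1/2$ and $Z\le1$, and smaller samples may suffice outside that range. It also remains open whether the deterministic algorithm alone attains the optimal sample size when $n<K$, where our analysis loses a factor $\ln(2/\varepsilon)$.
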